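# Sharp security level of multi-agent systems with two leaders: any number of links on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the zero-sum game of Ma, Zheng, Wu and Wang, each of two leaders connects to $k$ followers of a connected undirected consensus network and tries to pull the average limit state towards its own. Their criterion for an optimal topology, that is, for a pure Nash equilibrium, covers $k=1$. We determine the worst-case security level for every $k$. On every connected undirected graph, a leader can compute in polynomial time $k$ followers that secure a share of at least $1/(k+1)$ against every choice of $k$ followers by its rival. This constant is best possible for every $k$, even on trees of maximum degree three. Hence $k=1$ is the only budget for which an optimal topology always exists. The proof rests on an exchange identity for an explicit potential. If repeated links are allowed, the same identity shows that $2m-1$ links always secure one half against $m$ links, and that fewer do not always suffice. Finally, when $k$ is part of the input, recognizing an optimal topology is coNP-complete and deciding whether one exists is coNP-hard.

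**Keywords:** multi-agent systems; zero-sum game; containment control; optimal topology; security strategy

## 1 Introduction

When the followers of a connected network run the linear consensus protocol in the presence of two static leaders, each of them converges to a convex combination of the two leaders' states [2]. The average coefficient of a leader in these combinations is its *share* of the network. The shares add up to one and depend on where the leaders are attached, so the choice of attachments is a zero-sum game. This paper asks how large a share a leader can secure, whatever its rival does.

### 1.1 Related works

Ma, Zheng, Wu and Wang [1] introduced the game $\mathcal G^k(G_F)$, in which each leader selects $k$ vertices of the followers' graph $G_F$. They called the interaction graph of a pure Nash equilibrium an optimal topology. For $k=1$ they gave a necessary and sufficient condition for optimality [1, Theorem 2], and found optimal topologies for circulant graphs and for graphs with a center node. Competing groups of agents were considered in [3].

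Grabisch *et al.* [4] studied pure equilibria of a DeGroot model with one target per player. Yi *et al.* [5, Theorem IV.4 and Corollary IV.6] computed the outcome for one target per player in closed form. On undirected graphs their formula implies that a vertex of maximum information centrality secures one half. The case $k=1$ is therefore known.

For several targets, the results we know of mostly concern a *fixed* rival. The share is then a submodular function of the selected set and can be approximately maximized by a greedy algorithm [5,6]. Equilibria with divisible link strengths were studied in a Friedkin–Johnsen model in [7]. These results do not provide a set of $k$ followers that is good against all replies, and we know of no earlier positive guarantee of this kind for $k\ge2$ that is independent of the graph.

Related questions arise in Voronoi games and in voting. On a line, $k$ quantile points leave at most a fraction $1/(k+1)$ of the voters in each gap; see, e.g., [8]. Our extremal trees use the same count of $k+1$ gaps. For arbitrary rankings the constant $1/(k+1)$ is unattainable: no bound below $2/(k+1)$ can hold for the fraction of voters who prefer an outsider to a best committee of size $k$ (see [9]). We show that in the consensus game the constant of the line holds on every connected undirected graph.

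### 1.2 Our results

Let $\overline V_k(G_F)$ be the smallest share to which a leader can hold its rival by a pure strategy in $\mathcal G^k(G_F)$. An optimal topology exists exactly when $\overline V_k(G_F)=\frac12$. Our main result is that, for every $k\ge1$,
$$\sup_{G_F}\overline V_k(G_F)=\frac{k}{k+1},$$
where $G_F$ ranges over the connected undirected graphs with at least $k$ vertices. The contributions are as follows.

1. Every local minimizer of an explicit potential holds the rival to $k/(k+1)$ (Theorem 1). For $k=1$ these minimizers are exactly the equilibrium strategies of [1, Theorem 2]. A strategy with the same guarantee can be found in polynomial time (Theorem 2).
2. The bound is sharp on trees of maximum degree three, so optimal topologies can fail to exist for each $k\ge2$ (Theorem 3). If repeated links are allowed, the sharp bound for $k$ links against $m$ links is $\min\{1,m/(k+1)\}$ (Theorem 4).
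3. When $k$ is part of the input, recognizing an optimal topology is coNP-complete and deciding existence is coNP-hard (Theorem 5). Thus the criterion of [1] has no polynomial-time extension to general $k$ unless P = NP.

Section 2 contains the preliminaries and the model. Section 3 proves the results, Section 4 gives two examples, and Section 5 concludes.

**Notation:** $\mathbf 1$ is the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $e_i$ is the $i$th unit vector. Inequalities between vectors are entrywise. A *link vector* is a nonzero vector with nonnegative integer entries. For link vectors $b,d$ we put $B=\operatorname{diag}\{b\}$ and $D=\operatorname{diag}\{d\}$. A set of vertices is identified with its indicator vector, and a *$k$-set* is a set of $k$ vertices. For a vector $g$ and a set $X$, we write $g(X)=\sum_{i\in X}g_i$.

## 2 Preliminary

### 2.1 Graph theory

Throughout, $G_F$ is a connected simple undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with Laplacian $L$. The pseudoinverse $L^\dagger=(L+J/n)^{-1}-J/n$ is positive semidefinite and satisfies $LL^\dagger=I-J/n$. The Cauchy–Schwarz inequality along a path from $i$ to $j$ gives
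$$(x_i-x_j)^2\le (n-1)\,x^TLx\qquad(x\in\mathbb R^n).\tag{1}$$

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative [10, Chapter 6]. For every link vector $b$, the matrix $L+B$ and its principal submatrices are Stieltjes matrices. The next lemma collects standard facts.

**Lemma 1.** *Let $b$ be a link vector and $\Gamma=(L+B)^{-1}$. Then:*

1. *$\Gamma$ is symmetric and nonnegative, and $\Gamma b=\mathbf 1$;*
2. *$\Gamma_{ij}\Gamma_{ss}\ge\Gamma_{is}\Gamma_{sj}$ for all $i,j,s$;*
3. *$\Gamma_{tt}\le n$ for all $t$;*
4. *if $b_s,b_{s'}\ge1$ and $s\ne s'$, then $\Gamma_{ss}\le n/(n+1)$;*
5. *$|L^\dagger_{ij}|\le n$ for all $i,j$.*

*Proof.* Part 1 follows from the Stieltjes property and $(L+B)\mathbf 1=b$.

For part 2, let $f=\Gamma_{ss}\Gamma e_j-\Gamma_{sj}\Gamma e_s$. Then $f_s=0$, and $(L+B)f$ is nonnegative outside $s$. The principal submatrix of $L+B$ on $V\setminus\{s\}$ has a nonnegative inverse, so $f\ge0$.

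For part 3, let $x=\Gamma e_t$ and choose $s$ with $b_s\ge1$. By (1) and Cauchy–Schwarz,
$$x_t=x^T(L+B)x\ge\frac{(x_t-x_s)^2}{n-1}+x_s^2\ge\frac{x_t^2}{n}.$$
For part 4, the same argument with $x=\Gamma e_s$ gives
$$x_s\ge x_s^2+\frac{(x_s-x_{s'})^2}{n-1}+x_{s'}^2\ge\Big(1+\frac1n\Big)x_s^2.$$

For part 5, the vector $x=L^\dagger e_i$ has sum zero, so some entry is nonpositive. Hence $x_i=x^TLx\ge x_i^2/(n-1)$ and $L^\dagger_{ii}\le n$. Positive semidefiniteness bounds the other entries. ∎

### 2.2 Two-person zero-sum games

Suppose that two players have the same finite strategy set, that the first minimizes and the second maximizes an outcome $u(S,T)$, and that
$$u(S,T)+u(T,S)=1.\tag{2}$$
A pair $(S,S')$ is a *Nash equilibrium* if $u(S,T)\le u(S,S')\le u(T,S')$ for all $T$. We say that $S$ *beats* $T$ if $u(S,T)<\frac12$. Thus $S$ is *unbeaten* if $u(S,T)\le\frac12$ for all $T$. The *security level* is $\overline V=\min_S\max_Tu(S,T)$. It is at least $\frac12$ because $u(S,S)=\frac12$.

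**Lemma 2** (cf. [1, Section 3]). *A pair $(S,S')$ is a Nash equilibrium if and only if $S$ and $S'$ are unbeaten. In particular, an equilibrium exists if and only if $\overline V=\frac12$.*

*Proof.* At an equilibrium, $\frac12=u(S,S)\le u(S,S')\le u(S',S')=\frac12$. Hence $u(S,T)\le\frac12$ and, by (2), $u(S',T)\le\frac12$ for all $T$. Conversely, if both strategies are unbeaten, then $u(S,T)\le\frac12\le u(T,S')$ for all $T$, and in particular $u(S,S')=\frac12$. ∎

### 2.3 Problem statement

The leaders $l_0,l_1$ have constant states $y_0<y_1$ and link vectors $b,d$. The followers obey
$$\dot x=-(L+B+D)x+by_0+dy_1.$$
Their average state converges to $(1-u)y_0+uy_1$, where
$$u=u(b,d)=\frac1n\mathbf 1^T(L+B+D)^{-1}d.$$
Thus $u$ is the share of $l_1$ and $1-u$ is the share of $l_0$. Lemma 1(1), applied to $b+d$, gives $0\le u\le1$ and (2).

**Definition 1** [1]. For $1\le k\le n$, the game $\mathcal G^k(G_F)$ has the $k$-sets as strategies and $u$ as outcome. The two chosen sets may overlap. The interaction graph of a pair $(S,S')$ is an *optimal topology* if the pair is a Nash equilibrium.

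Our problem is to bound
$$\overline V_k(G_F)=\min_{|S|=k}\ \max_{|T|=k}u(S,T)$$
and to find a strategy that meets the bound.

## 3 Main results

We first reduce the game to replies with a single link and relate these to a potential. We then prove the upper bound and its sharpness, and finally treat exact optimality.

### 3.1 Problem reformulation

In this subsection $b$ is a link vector, $\Gamma=(L+B)^{-1}$ and $h=\frac1n\Gamma\mathbf 1$. Since $(L+B+e_te_t^T)\Gamma e_t=(1+\Gamma_{tt})e_t$, we have
$$u(b,e_t)=\frac{h_t}{1+\Gamma_{tt}}.\tag{3}$$

The next lemma is a quantitative form of the subadditivity implied by the submodularity results in [5,6].

**Lemma 3.** *Let $d$ be a link vector and $g=\frac1n(L+B+D)^{-1}\mathbf 1$. Then $g\ge0$ and $u(b,d)=d^Tg$. If $d_t\ge1$, then*
$$g_t\le u(b,e_t)-\frac1{1+\Gamma_{tt}}\sum_{j\ne t}\Gamma_{tj}d_jg_j\le u(b,e_t).\tag{4}$$
*If $b,d$ are the indicators of sets $S,T$, then moreover $g\ge\frac1{2n}\mathbf 1$ and*
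$$2u(S,T)-1=g(T\setminus S)-g(S\setminus T).\tag{5}$$

*Proof.* The matrix $(L+B+D)^{-1}$ is symmetric and nonnegative, which gives the first two claims. From $(L+B)g+Dg=\frac1n\mathbf 1$ we get $h=g+\Gamma Dg$. If $d_t\ge1$, then
$$h_t\ge(1+\Gamma_{tt})g_t+\sum_{j\ne t}\Gamma_{tj}d_jg_j,$$
and (4) follows from (3).

For sets we have $b+d\le2\cdot\mathbf 1$, so $\mathbf 1=(L+B+D)^{-1}(b+d)\le2ng$. Finally, $(b+d)^Tg=1$, so $2u-1=(d-b)^Tg$. ∎

**Definition 2.** The *potential* of a vector $b$ is
$$\Phi(b)=b^TL^\dagger b+\sum_{i\in V}b_iL^\dagger_{ii}.$$
A $k$-set $S$ is *exchange-stable* if $\Phi((S\setminus\{s\})\cup\{t\})\ge\Phi(S)$ for all $s\in S$ and $t\notin S$.

The first term of $\Phi$ is a kernel discrepancy of the kind minimized in kernel herding [11]. The second term counts the self-interaction of each link once more, and this makes the following identity exact.

**Lemma 4** (exchange identity). *If $\mathbf 1^Tb=k$, then for every $t\in V$,*
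$$\sum_{s\in V}b_s\Gamma_{st}\big[\Phi(b-e_s+e_t)-\Phi(b)\big]=2(1+\Gamma_{tt})\big[1-(k+1)\,u(b,e_t)\big].\tag{6}$$
*The weights $b_s\Gamma_{st}$ are nonnegative and sum to one.*

*Proof.* The claim about the weights is Lemma 1(1). Expanding $\Phi$ gives
$$\begin{aligned}\Phi(b-e_s+e_t)-\Phi(b)&=2(e_t-e_s)^TL^\dagger b+(L^\dagger_{tt}-2L^\dagger_{st}+L^\dagger_{ss})+(L^\dagger_{tt}-L^\dagger_{ss})\\&=2(e_t-e_s)^TL^\dagger(b+e_t).\end{aligned}$$
Moreover,
$$\sum_sb_s\Gamma_{st}(e_t-e_s)=e_t-B\Gamma e_t=L\Gamma e_t.$$
The left side of (6) therefore equals
$$2e_t^T\Gamma LL^\dagger(b+e_t)=2e_t^T\Gamma\Big(b+e_t-\frac{k+1}n\mathbf 1\Big)=2\big(1+\Gamma_{tt}-(k+1)h_t\big).$$
Now apply (3). ∎

Thus, if a single rival link at $t$ wins more than $1/(k+1)$, then moving one of the links of $b$ to $t$ lowers the potential.

### 3.2 The general case: arbitrary $k$

**Theorem 1.** *Let $G_F$ be connected and undirected, and let $1\le k\le n$. Let $S$ be an exchange-stable $k$-set, for instance a minimizer of $\Phi$ among the $k$-sets. Then:*

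1. *$u(S,\{t\})\le\frac1{k+1}$ for every $t\notin S$;*
2. *$u(S,T)\le\frac k{k+1}$ for every $k$-set $T$.*

*In particular, $\overline V_k(G_F)\le\frac k{k+1}$.*

*Proof.* For $t\notin S$, every term on the left side of (6) is nonnegative. This proves part 1.

Let $T$ be a $k$-set and let $g$ be as in Lemma 3. By (4) and part 1, $g_t\le\frac1{k+1}$ for all $t\in T\setminus S$. If $T\cap S=\emptyset$, then $u(S,T)=g(T)\le\frac k{k+1}$. Otherwise $|T\setminus S|\le k-1$, and (5) gives
$$2u(S,T)-1\le\frac{k-1}{k+1},$$
which is the same bound. ∎

**Remark 1.** For $k=1$ and $b=e_s$, identity (6) reads
$$u(\{s\},\{t\})=\frac12+\frac{L^\dagger_{ss}-L^\dagger_{tt}}{2(1+\Gamma_{tt})}.$$
The unbeaten vertices are therefore exactly the minimizers of $\Phi(e_s)=2L^\dagger_{ss}$. This is an explicit form of [1, Theorem 2], and it also follows from [5, Theorem IV.4].

**Remark 2.** The proof of Theorem 1 uses only part 1 of Lemma 1. It therefore remains valid for connected undirected graphs with arbitrary positive edge weights.

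We do not claim that local search reaches an exchange-stable set in polynomial time. However, it can be stopped early with no loss in the guarantee against $k$-sets.

**Theorem 2.** *Given a connected undirected graph $G_F$ and $1\le k\le n$, one can compute in time polynomial in $n$ a $k$-set $S$ such that $u(S,T)\le\frac k{k+1}$ for every $k$-set $T$.*

*Proof.* For $k=1$, minimize $\Phi$ directly. Let $k\ge2$ and $\delta=1/(4k^4n^3)$. Start from any $k$-set $S$. While some $t\notin S$ satisfies $u(S,\{t\})>\frac1{k+1}+\delta$, replace by $t$ the element of $S$ for which the new potential is smallest.

By Lemma 4, each step lowers $\Phi$ by at least $2(k+1)\delta$. By Lemma 1(5), $0\le\Phi\le k(k+1)n$ on $k$-sets. So there are at most $2k^5n^4$ steps. Each takes polynomial time in exact rational arithmetic.

Let $S$ be the final set and $\Gamma$ its matrix. Let $T\ne S$ be a $k$-set; the case $T=S$ is trivial. If $T$ meets $S$, then Lemma 3 and $S\setminus T\ne\emptyset$ give
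$$2u(S,T)-1\le(k-1)\Big(\frac1{k+1}+\delta\Big)-\frac1{2n}\le\frac{k-1}{k+1},$$
as required.

Suppose now that $T\cap S=\emptyset$. We claim that
$$\Gamma_{tt'}\ge\frac1{k^3n}\quad\text{for some distinct }t,t'\in T.\tag{7}$$
Since $\sum_{s\in S}\Gamma_{is}=1$ for every $i$, we have $\Gamma_{ss}\le1$ for $s\in S$. Lemma 1(2) then gives $\Gamma_{ij}\ge\Gamma_{is}\Gamma_{sj}$ for $s\in S$. For each $t\in T$, choose $\sigma(t)\in S$ with $\Gamma_{t\sigma(t)}\ge1/k$.

If $\sigma(t)=\sigma(t')$ for some $t\ne t'$, then $\Gamma_{tt'}\ge1/k^2$. Otherwise $\sigma$ is a bijection. Fix $t\in T$ and put $s=\sigma(t)$. By Lemma 1(4), the entries $\Gamma_{ss'}$ with $s'\in S\setminus\{s\}$ sum to at least $1/(n+1)$. One of them thus satisfies
$$\Gamma_{ss'}\ge\frac1{(k-1)(n+1)}\ge\frac1{kn}.$$
For $t'=\sigma^{-1}(s')$ we obtain $\Gamma_{tt'}\ge\Gamma_{ts}\Gamma_{ss'}\Gamma_{s't'}\ge1/(k^3n)$. This proves (7).

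Sum (4) over $T$ and keep only the correction term of the pair in (7). Since $g_{t'}\ge1/(2n)$ and $1+\Gamma_{tt}\le2n$,
$$u(S,T)\le\frac k{k+1}+k\delta-\frac1{4k^3n^3}=\frac k{k+1}.\qquad∎$$

### 3.3 Graphical results

For an integer $N\ge2$, define a tree $G_N$ as follows. Its *spine* is the path with vertices $1,2,\dots,N^{N+1}$. Put $z_j=N^j$ for $0\le j\le N+1$. For each $j=1,\dots,N$, attach to the spine vertex $z_j$ a pendant path with $N^{N+1}$ new vertices, called the $j$th *tooth*. The tree has maximum degree three, and each tooth contains a fraction $1/(N+1)$ of its vertices.

**Lemma 5.** *Let $k,m\ge1$ and $N\ge\max\{m,2k+4\}$. For every link vector $b$ on $G_N$ with $\mathbf 1^Tb=k$, there is an $m$-set $T$ such that*
$$u(b,T)\ge\min\Big\{1,\frac m{k+1}\Big\}\Big(1-\frac{2k+4}N\Big).$$

*Proof.* Let the *position* of a spine vertex be its label, and let the position of a vertex of the $j$th tooth be $z_j$. Call $j\in\{1,\dots,N\}$ *free* if no vertex in the support of $b$ has its position in the open interval $(z_{j-1},z_{j+1})$.

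A position lies in at most two of these intervals, and their indices are consecutive. Hence at least $N-2k$ indices are free, and they form at most $k+1$ maximal runs of consecutive integers. Select the $m$ longest runs, or all runs if there are fewer. With $\theta=\min\{1,m/(k+1)\}$, the selected runs contain at least $\theta(N-2k)$ indices.

Let $T$ be any $m$-set that contains the spine vertex $z_a$ for the first index $a$ of each selected run. Let $d$ be its indicator and $\beta=(L+B+D)^{-1}d\ge0$.

Fix a selected run $\{a,\dots,c\}$ and put $\gamma=\frac{N-1}{N+1}$. Let $\varphi$ be the continuous function that vanishes outside $(z_{a-1},z_{c+1})$, equals $\gamma$ at $z_a$, and is affine on $[z_{a-1},z_a]$ and on $[z_a,z_{c+1}]$. Let $f_v$ be the value of $\varphi$ at the position of $v$. The run is free, so $Bf=0$.

We have $(Lf)_v=0$ on the teeth. At a spine vertex $v\ne z_a$, either $f_v=0$ or $\varphi$ is affine on $[v-1,v+1]$, so $(Lf)_v\le0$. At $z_a$,
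$$(Lf)_{z_a}=\frac\gamma{z_a-z_{a-1}}+\frac\gamma{z_{c+1}-z_a}\le\frac{2\gamma}{N-1}=1-\gamma.$$
Since $f\le\mathbf 1$, $f_{z_a}=\gamma$ and $d_{z_a}=1$, it follows that $(L+B+D)f\le d$. Therefore $\beta\ge f$. On the $j$th tooth, for $a\le j\le c$, this gives
$$\beta_v\ge\gamma\,\frac{z_{c+1}-z_j}{z_{c+1}-z_a}\ge\gamma\Big(1-\frac1N\Big)\ge1-\frac3N.$$

Summing over the teeth of all selected runs, we obtain
$$u(b,T)\ge\theta\,\frac{N-2k}{N+1}\Big(1-\frac3N\Big)\ge\theta\Big(1-\frac{2k+4}N\Big).\qquad∎$$

**Theorem 3.** *For every $k\ge1$,*
$$\sup_{G_F}\overline V_k(G_F)=\frac k{k+1},$$
*where the supremum is over connected undirected graphs with at least $k$ vertices. It is unchanged if $G_F$ is restricted to trees of maximum degree three. For $k\ge2$ and $N>8k+16$, the game $\mathcal G^k(G_N)$ has no optimal topology.*

*Proof.* The upper bound is Theorem 1. The lower bound follows from Lemma 5 with $m=k$ and $N\to\infty$. If $k\ge2$ and $N>8k+16$, Lemma 5 gives $\overline V_k(G_N)>\frac23\cdot\frac34=\frac12$, and Lemma 2 applies. ∎

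The same lemmas settle unequal budgets in the variant where a leader may place several links on one follower.

**Theorem 4.** *Let $k,m\ge1$, and let $b,d$ range over all link vectors with $\mathbf 1^Tb=k$ and $\mathbf 1^Td=m$. Then*
$$\sup_{G_F}\ \min_b\max_d u(b,d)=\min\Big\{1,\frac m{k+1}\Big\},$$
*where the supremum is over connected undirected graphs. In this variant, $l_0$ can secure one half on every such graph if and only if $k\ge2m-1$.*

*Proof.* Let $b$ minimize $\Phi$ among the link vectors with sum $k$. Every exchange with positive weight in (6) is now admissible, so $u(b,e_t)\le\frac1{k+1}$ for all $t\in V$. By Lemma 3, $u(b,d)=\sum_td_tg_t\le\frac m{k+1}$. Also $u\le1$. Lemma 5 gives the matching lower bound. ∎

**Remark 3.** Repeated links are needed in Theorem 4. On a star, let $l_0$ choose any $k$-set and let $l_1$ link only to the center. The coefficient of $l_1$ at the center and at every unselected leaf is $2/(k+3)$ if $l_0$ has chosen the center, and $2/(k+2)$ otherwise. For $k\ge2$ and large $n$, the share of $l_1$ thus exceeds $1/(k+1)$.

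### 3.4 Recognition of optimal topologies

We now consider graphs that are almost complete. For a graph $H$ on $V$, let $L_H$ be its Laplacian and let $\operatorname{cut}(X)$ be the number of edges of $H$ leaving $X$. For disjoint sets $X,X'$, let $e_H(X,X')$ be the number of edges of $H$ between them.

**Lemma 6.** *Let the connected graph $G_F$ be the complement of a graph $H$ of maximum degree at most $\Delta$, where $\Delta\ge1$ and $n>18k\Delta^3$. A $k$-set $S$ beats a $k$-set $T$ in each of the following cases:*

1. *$\operatorname{cut}(S)<\operatorname{cut}(T)$;*
2. *an automorphism of $H$ maps $S$ to $T$, and $e_H(S\cap T,S\setminus T)<e_H(S\cap T,T\setminus S)$.*

*Proof.* Let $b,d,o$ be the indicators of $S,T,S\cap T$. Put
$$c=b+d,\qquad \xi=b-d,\qquad C=B+D,\qquad Y=L_H-C.$$
Since $L=nI-J-L_H$, we have $L+C+J=nI-Y$. By the Sherman–Morrison formula, $(L+C+J)^{-1}\mathbf 1$ is a positive multiple of $(L+C)^{-1}\mathbf 1$. The eigenvalues of $Y$ lie in $[-2,2\Delta]$, so $\|Y\|_2\le2\Delta<n$. By (5), $1-2u(S,T)$ therefore has the sign of
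$$n\,\mathbf 1^T(nI-Y)^{-1}\xi=\sum_{j\ge0}a_jn^{-j},\qquad a_j=\mathbf 1^TY^j\xi\in\mathbb Z.$$

We use the identities
$$Y\mathbf 1=-c,\qquad C\xi=\xi,\qquad Cc=c+2o,\qquad \mathbf 1^T\xi=c^T\xi=o^T\xi=0.$$
They give $a_0=a_1=0$ and
$$a_2=-c^TL_H\xi=\operatorname{cut}(T)-\operatorname{cut}(S).$$
So $a_2\ge1$ in case 1. In case 2, the automorphism gives $c^TL_H^i\xi=b^TL_H^ib-d^TL_H^id=0$ for all $i$. Hence $a_2=0$ and
$$\begin{aligned}a_3&=-(L_Hc-c-2o)^T(L_H\xi-\xi)=2o^TL_H\xi\\&=2\big[e_H(S\cap T,T\setminus S)-e_H(S\cap T,S\setminus T)\big]\ge2.\end{aligned}$$

Finally, $\|c\|_2^2+\|\xi\|_2^2=4k$, so $|a_j|=|c^TY^{j-1}\xi|\le2k(2\Delta)^{j-1}$ for $j\ge1$. For $i\in\{2,3\}$ it follows that
$$\sum_{j>i}|a_j|\,n^{i-j}\le\frac{2k(2\Delta)^i}{n-2\Delta}<1.$$
In both cases the first nonzero term determines the sign, and it is positive. ∎

**Theorem 5.** *Let the input consist of a connected undirected graph $G_F$ and an integer $k$.*

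1. *Deciding whether a given pair of $k$-sets yields an optimal topology of $\mathcal G^k(G_F)$ is coNP-complete.*
2. *Deciding whether $\mathcal G^k(G_F)$ has an optimal topology is coNP-hard.*

*Proof.* By Lemma 2, a $k$-set that beats one of the two given sets certifies non-optimality. It can be checked by solving a rational linear system, so the first problem is in coNP.

For hardness, let $F$ be a graph with a given proper $q$-coloring, $q\ge5$. Its clique number $\omega$ is at most $q$. Deciding whether $\omega=q$ is NP-complete, by Karp's reduction from satisfiability to clique [12], whose color classes are the clauses. Let $P$ be the Petersen graph. It is cubic, has ten vertices and girth five, and its automorphisms act transitively on its three-vertex paths [13].

*Construction.* Put $k=q+3$ and $r=|V(F)|+k+10$. Build $H$ as follows.

- Take disjoint copies of $F$ and $P$ and add all edges between them. Add a separate clique $S_0$ on $k$ vertices. Call this graph the *core*.
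- Raise the degree of each vertex of $P$ to $r-1$, and that of each other core vertex to $r$. Each added edge leads to one vertex of its own new copy of $K_{r,r}$.
- Add isolated copies of $K_{r,r}$ until $n>18k(r+1)^3$.

Every vertex outside the core has degree $r$ or $r+1$ and lies in no triangle. Since $H$ is disconnected, its complement $G_F$ is connected. The construction takes polynomial time, and Lemma 6 applies with $\Delta=r+1$.

*The cuts of $k$-sets.* Let $\mu(X)$ be the number of pairs in $X$ that are nonadjacent in $H$. For a $k$-set $X$ put
$$\kappa(X)=\operatorname{cut}(X)-kr+k(k-1)=2\mu(X)+\sum_{v\in X}(\deg_Hv-r).$$
Then $\kappa(S_0)=0$.

If $X$ contains a non-core vertex with $i$ neighbors in $X$, then $\mu(X)\ge(k-1-i)+\binom i2\ge k-2$. If $X$ lies in the core and meets both $S_0$ and $F\cup P$, then $\mu(X)\ge k-1$. In either case $\kappa(X)\ge2(k-2)-10\ge2$.

It remains to consider $X\subseteq F\cup P$. With $j=|X\cap P|$,
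$$\kappa(X)=2\mu(X\cap F)+2\mu(X\cap P)-j.$$
Deleting one vertex from each nonadjacent pair leaves a clique, so $\mu(X\cap F)\ge q+3-j-\omega$. There are three cases.

- If $j\le2$, then $\kappa(X)\ge2(q-\omega)+6-3j\ge2(q-\omega)$.
- If $j=3$, then $\mu(X\cap P)\ge1$ and $\kappa(X)\ge2(q-\omega)-1$.
- If $j\ge4$, note that any four vertices of $P$ span at most three edges. Averaging over four-element subsets gives $\mu(X\cap P)\ge j(j-1)/4$, so $\kappa(X)\ge j(j-3)/2\ge2$.

*The case $\omega<q$.* Every $k$-set $X\ne S_0$ has $\kappa(X)\ge1$. By Lemma 6(1), $S_0$ is unbeaten, so $(S_0,S_0)$ yields an optimal topology.

*The case $\omega=q$.* The minimum of $\kappa$ is $-1$. It is attained exactly by the unions of a $q$-clique of $F$ with a three-vertex path of $P$. By Lemma 6(1), every other $k$-set is beaten.

Let $T=Q\cup\{p,a,p'\}$ be a minimizer, where $Q$ is the clique and $a$ is the middle vertex of the path. Let $a'$ be the third neighbor of $a$ in $P$, and let $a''\ne a$ be a neighbor of $a'$ in $P$. Put $S=Q\cup\{a,a',a''\}$. Since $P$ has no triangle, $S\cap T=Q\cup\{a\}$.

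Every automorphism of $P$ extends to an automorphism of $H$ that fixes $F$ pointwise, because all vertices of $P$ carry the same number of copies of $K_{r,r}$. Hence an automorphism of $H$ maps $S$ to $T$. Furthermore,
$$e_H(S\cap T,S\setminus T)=2q+1<2q+2=e_H(S\cap T,T\setminus S).$$
By Lemma 6(2), $S$ beats $T$. So every $k$-set is beaten, and no optimal topology exists.

Thus an optimal topology exists if and only if $(S_0,S_0)$ yields one, and this holds if and only if $\omega<q$. Both hardness claims follow. ∎

## 4 Numerical examples

Both examples are computed exactly.

**Example 1.** Let $G_F$ be the path $1-2-3-4-5$ and let $k=2$. The diagonal of $L^\dagger$ is $\frac15(6,3,2,3,6)$, and $\Phi(\{i,j\})=3(L^\dagger_{ii}+L^\dagger_{jj})-|i-j|$. Up to reflection, the values are:

| Set | $\{2,4\}$ | $\{2,3\}$ | $\{1,4\}$ | $\{1,3\}$ | $\{1,5\}$ | $\{1,2\}$ |
|---|---|---|---|---|---|---|
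| $5\Phi$ | 8 | 10 | 12 | 14 | 16 | 22 |

The minimizer is $S=\{2,4\}$. For this set, $h=\frac1{10}(7,5,6,5,7)^T$, $\Gamma_{11}=\frac74$ and $\Gamma_{33}=1$. By (3), $u(S,\{1\})=\frac{14}{55}$ and $u(S,\{3\})=\frac3{10}$. Both are below $\frac13$, as Theorem 1 requires. For $t=1$ the weights in (6) are $\frac34$ and $\frac14$, and both sides of (6) equal $\frac{13}{10}$.

**Example 2.** Optimal topologies can also fail to exist on small graphs. Let $G_F$ be the complement of the Petersen graph $P$, and let $k=3$. The adjacency matrix $A$ of $P$ satisfies $A^2+A-2I=J$, and $L=7I+A-J$. Hence $L^\dagger$ acts as $(6I-A)/40$ on vectors with sum zero.

For two 3-sets $S,T$, define $c,\xi,C$ as in Lemma 6. Put $x=(L+C)^{-1}\xi$ and $z=Lx/40$. The mean of $x$ is $\bar x=1-2u(S,T)$. The vector $z$ has sum zero and is supported on $S\cup T$, and $x=\bar x\mathbf 1+(6I-A)z$. Restricting all vectors and matrices to $S\cup T$, we get
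$$Wz=\xi-\bar x\mathbf 1,\qquad W=\operatorname{diag}\{6+40/c_i\}-A.$$
The Stieltjes matrix $W$ has diagonal entries at most $46$ and row sums at least $23$. So $w=W^{-1}\mathbf 1$ has entries in $[\frac1{46},\frac1{23}]$. Since $w^TWz=\mathbf 1^Tz=0$, the set $S$ beats $T$ exactly when $w^T\xi>0$.

Suppose that some $t\in T$ has no $P$-neighbor in $T$. Obtain $S$ by replacing $t$ with a vertex $s\notin T$ that is $P$-adjacent to another vertex of $T$. Subtracting rows $s$ and $t$ of $Ww=\mathbf 1$ gives
$$(46+A_{st})(w_s-w_t)=\sum_{i\in S\cap T}A_{si}w_i>0.$$

Otherwise $T=\{p,a,p'\}$ is a path of $P$ with middle vertex $a$. Take $S=\{a,a',a''\}$ as in the proof of Theorem 5. Since $P$ has girth five, $S\cup T$ induces a tree, and
$$46\,w^T\xi=w_{a'}+w_{a''}-w_a>0,$$
because $w_{a'},w_{a''}>\frac1{46}$ and $w_a\le\frac1{23}$.

Every 3-set is thus beaten. This vertex-transitive graph with ten followers has no optimal topology for $k=3$.

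## 5 Conclusion

On a connected undirected graph, a leader with $k$ links can secure the share $1/(k+1)$ against a rival with $k$ links, and can find such a strategy in polynomial time. No larger constant holds for all graphs. The existence of an optimal topology for $k=1$ is the first case of this result. For each larger $k$ existence can fail, and with $k$ in the input it is coNP-hard to decide.

Two questions remain open here. Theorem 4 treats unequal budgets only when repeated links are allowed, and we have not determined the corresponding constant for distinct links. The extremal trees are also very large, so a better guarantee may hold in terms of both $k$ and $n$.
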